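# THE LAW OF AN OPTIMAL INDEPENDENT LINKAGE AND OF ITS AUGMENTING PATH UNDER RANDOM WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact distribution of one stage of the primal-dual algorithm for the weighted independent linkage problem in a random network. The network consists of an arbitrary directed graph with arcs of weight zero, arbitrary matroids on its entrances and exits, and additional random arcs. The weights of the random arcs from $u$ to $v$ form a Poisson process of rate $\alpha(u)\beta(v)$. Suppose that $r+1$ paths can be linked. Then the random arcs of an optimal $r$-linkage, their weights and the dual potentials are jointly distributed as explicit functions of Poisson clocks placed at the vertices, and the next augmenting path is a loop-erased random walk. The result holds for every integer-valued submodular cut function. As an application, in the $n\times n$ assignment problem with independent exponential weights of mean one, the probability that the last augmentation discards more than $c\sqrt n$ entries tends to $\exp(-2c^2/3)$.

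## 1. Introduction

S. Fujishige [4] extended the independent assignment problem of M. Iri and N. Tomizawa [7] from bipartite graphs to networks. His algorithm turns an optimal linkage of $r$ paths into one of $r+1$ paths by means of a shortest path in an auxiliary graph. We ask what the linkage, the potentials and this path look like when the weights are random.

For bipartite graphs much is known about the optimal *value*. Parisi's formula for its mean was proved by S. Linusson and J. Wästlund [9], who also allowed zero entries, and by C. Nair, B. Prabhakar and M. Sharma [11]. Rates of product form were introduced by M. W. Buck, C. S. Chan and D. P. Robbins [1]. Wästlund [13] expressed the mean as the expected area of a region generated by a two-dimensional urn process. M. Hessler and Wästlund [6] extended this to polymatroids on the two sides, and conjectured that the outer corners of the region describe the optimal solution.\*) More recently, Wästlund [14] has given a recursion for the distribution of the optimal assignment value, and G. Mordant [10] has proved a central limit theorem. For disjoint paths between two vertices of a complete graph, asymptotic values are obtained in [5].

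Here we determine the law of the *solution*, for arbitrary matroids and an arbitrary fixed network of zero-weight arcs. The rings of clocks at the vertices define a staircase through an unweighted linkage problem. Theorem 1 states that:

- the outer corners of the staircase give the optimal arcs;
- a nested family of minimum cuts gives their weights and the potentials;
- a loop-erased random walk on these cuts gives the next augmenting path.

Theorem 2 represents the total weight and extends the area formula to networks. Theorem 3 uses the random walk to find the limit law of the length of the last augmenting path in the classical random assignment problem.

The clocks and the staircase are those of [6, 13], adapted to networks. A change of variables along a shortest-path tree has been used for the assignment problem in [10] and [16, Section 5], in [10] together with the matrix-tree theorem. Our proof begins with the same idea. It then shows that the tree determinant factors for every submodular cut function, and that its factors are exactly those produced by the second family of clocks. The zero weights of the fixed arcs and the product form of the rates are assumed throughout.

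---

\*) The attribution of this "outer corner conjecture" is made from memory. Nothing below depends on its exact wording.

## 2. Definitions and Problem Formulation

Let $V$ be a finite vertex set. For a finite set $F$ of arcs and $X\subseteq V$, let $\delta F(X)$ be the number of arcs of $F$ leaving $X$, and put $\partial F(X)=\delta F(X)-\delta F(V-X)$. We extend $\partial$ linearly to real vectors indexed by arcs.

Let $G(V,A;V_1,V_2)$ be a directed graph with disjoint vertex subsets $V_1,V_2$, which carry matroids with rank functions $\rho_1,\rho_2$. An *$r$-independent linkage* consists of $r$ arc-disjoint paths from $V_1$ to $V_2$. Their initial vertices must be distinct and independent, and so must their terminal vertices. Put

$$f(X)=\rho_1(V_1-X)+\delta A(X)+\rho_2(V_2\cap X).\tag{2.1}$$

By the max-min formula of [4, Remark 2], the graph obtained by adding $F$ to $G$ has an $r$-independent linkage if and only if

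$$f(X)+\delta F(X)\ge r\qquad(X\subseteq V).\tag{2.2}$$

From now on $f$ may be any integer-valued submodular function on $2^V$. We call $F$ an *$r$-cover* if (2.2) holds, and an *$r$-flow* if $f(X)+\partial F(X)\ge r$ for all $X$. Every $r$-flow is an $r$-cover.

Let $\alpha,\beta$ be nonnegative functions on $V$, extended additively to subsets. Independently for each ordered pair of distinct vertices $u,v$, take a Poisson process of rate $\alpha(u)\beta(v)$ on $(0,\infty)$. Each of its points $w$ is a *random arc* from $u$ to $v$ of weight $w$. Almost surely these weights are linearly independent over the rationals. An $r$-cover by random arcs exists almost surely if and only if

$$(\mathrm H_r)\qquad \alpha(X)\,\beta(V-X)>0\quad\text{whenever } f(X)<r.$$

Under $(\mathrm H_r)$ there is a unique $r$-cover $F_r$ of smallest total weight $W_r$. In the case (2.1), with weight zero on $A$, $F_r$ is the set of random arcs of an optimal $r$-independent linkage. The problem is to find the law of $F_r$ and of the pair $(F_r,F_{r+1})$.

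We use three known results.

**(A) Submodular flows** [2, 3]. For a finite arc set $E$ and integers $r\le r'$, the polytope

$$\{(z,\lambda)\mid z\in[0,1]^E,\ r\le\lambda\le r',\ f(X)+\partial z(X)\ge\lambda\ \ (X\subseteq V)\}$$

has integral vertices. It is nonempty if and only if $E$ is an $r$-cover. (It is a submodular flow polytope in which $\lambda$ is the flow on a return arc between two added vertices.)

**(B) Mecke's formula** [8]. The expectation of a sum over ordered $m$-tuples of distinct points of a Poisson process is obtained by integrating the $m$ points against the intensity. The remaining points are replaced by an independent copy of the process.

**(C) Random trees** [15]. Let a finite Markov chain be absorbed almost surely at a state $0$, and let $P$ be its transition matrix on the other states. Let each of those states choose one transition independently. By the matrix-tree theorem, the choices contain no cycle with probability $\det(I-P)$. Conditionally on this event, the path from a given state to $0$ has the law of the trajectory from that state with its loops erased chronologically. Parallel transitions may be distinguished.

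## 3. Auxiliary Graph and Staircase

Let $F$ be an $r$-flow. Call $X\subseteq V$ *tight* if $f(X)+\partial F(X)=r$. Unions and intersections of tight sets are tight. Add two vertices $s,t$ and put $\overline V=V\cup\{t\}$. For $Y\subseteq\overline V$, let $\mathrm{cl}(Y)$ be the smallest tight set containing $Y$, or $\overline V$ if there is none. Then $\mathrm{cl}(Y\cup Y')=\mathrm{cl}(Y)\cup \mathrm{cl}(Y')$.

The *auxiliary graph* of $F$ has vertex set $V\cup\{s,t\}$ and the following arcs:

- each random arc outside $F$, with its weight as length;
- the reverse of each arc of $F$, with minus its weight as length;
- *exchange arcs* of length zero from $s$ to each vertex of $\mathrm{cl}(\emptyset)$, and from each $a\in\overline V$ to $s$ and to each vertex of $\mathrm{cl}(\{a\})$.

The nonempty proper vertex sets left by no exchange arc are exactly the sets $X\cup\{s\}$ with $X$ tight. If there is no negative cycle, we write $\pi(a)$ for the distance from $s$ to $a$. The arcs entering $s$ ensure that $\pi\ge0$.

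The following lemma is the standard counterpart of Theorems 1–3 of [4].

**Lemma 1.** Under $(\mathrm H_r)$, $F_r$ is the unique $r$-flow whose auxiliary graph has no negative cycle. Under $(\mathrm H_{r+1})$, this graph satisfies $\pi(t)=W_{r+1}-W_r$, and the random arcs on a shortest path from $s$ to $t$ are those of $F_r\triangle F_{r+1}$.

Proof: By (A), every $r$-cover contains an $r$-flow. Hence $F_r$ is the lightest $r$-flow.

Let $F$ be an $r$-flow and $F'$ an $r'$-flow, where $r'\in\{r,r+1\}$. On the tight sets of $F$ we have $\partial F'-\partial F\ge r'-r$. By the feasibility criterion for uncapacitated flows, exchange arcs can be added to $F\triangle F'$ so as to form an integral flow of value $r'-r$ from $s$ to $t$ in the auxiliary graph of $F$. This flow splits into cycles and $r'-r$ paths. So the absence of negative cycles implies that $F=F_r$, and that $\pi(t)\le W_{r+1}-W_r$.

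Conversely, let $z$ be the signed incidence vector of the random arcs on a cycle, or on a path from $s$ to $t$, in the auxiliary graph of $F_r$. On tight sets, $\partial z\ge0$ for a cycle and $\partial z\ge1$ for a path. For small $\varepsilon>0$, the vector $F_r+\varepsilon z$ therefore satisfies the constraints of (A) with $\lambda=r$ or $\lambda=r+\varepsilon$, respectively. By integrality, the cycle has nonnegative length and the path has length at least $W_{r+1}-W_r$. The last assertion follows from the linear independence of the weights. Q.E.D.

We next describe a second model, which has no random arcs. At each vertex $v$ place two Poisson processes on $(0,\infty)$: *exit rings* of rate $\alpha(v)$ and *entrance rings* of rate $\beta(v)$. All these processes are independent. Let $R_x(X)$ count the exit rings in $X$ up to and including time $x$. Let $C_y(X)$ count the entrance rings likewise. Define

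$$\kappa_{x,y}(X)=f(X)+R_x(X)+C_y(V-X),\qquad \nu(x,y)=\min_{X\subseteq V}\kappa_{x,y}(X).\tag{3.1}$$

Under $(\mathrm H_r)$ the *staircase* $\Lambda=\{(x,y)\mid \nu(x,y)<r\}$ is bounded. It is a union of rectangles $[0,x_l)\times[0,y_l)$ with

$$x_1>\dots>x_m>0,\qquad 0<y_1<\dots<y_m.$$

Put $x_{m+1}=y_0=0$ and $y_{m+1}=\infty$. The *outer corner* $(x_l,y_l)$ is marked by an exit ring at a vertex $u_l$ and an entrance ring at a vertex $v_l$.

For $y_l\le y<y_{l+1}$, let $X(y)$ be the smallest set $X$ with $\kappa_{x_{l+1},y}(X)=r$. If there is no such set, let $X(y)=\overline V$. Since $\kappa_{x_{l+1},y}$ is submodular and at least $r$, this is well defined. With $\tau(a)=\min\{y\mid a\in X(y)\}$, put

$$w_l=\int_{y_l}^{\tau(v_l)}\frac{dy}{\alpha(X(y))},\qquad p(a)=\int_0^{\tau(a)}\frac{dy}{\alpha(X(y))}.\tag{3.2}$$

Under $(\mathrm H_{r+1})$ we shall see that $X(y)$ increases through finitely many values $X_0\subset\dots\subset X_q=\overline V$. The *blocks* are $B_0=X_0$ and $B_i=X_i-X_{i-1}$. Each $B_i$ with $i\ge1$ appears at an entrance ring. It is the *corner block* of $l$ if that ring occurs at $y_l$. Otherwise it is a *ring block*, and the ringing vertex is its *entry*.

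The *block walk* is the Markov chain, absorbed at $B_0$, with the following transitions.

- From the corner block of $l$, it records the arc $(u_l,v_l)$ for deletion and moves to the block containing $v_l$.
- From a ring block $B_i$ with entry $b$, it chooses $a\in X_{i-1}$ with probability $\alpha(a)/\alpha(X_{i-1})$. It records the arc $(a,b)$ for insertion and moves to the block containing $a$.

## 4. Fundamental Theorems

We assume $(\mathrm H_{r+1})$ until the end of the proof of Theorem 1.

Let $\varphi=((u_l,v_l))_{l=1}^m$ be any sequence of pairs with $\alpha(u_l)\beta(v_l)>0$ which forms an $r$-flow. The operator $\mathrm{cl}$ depends only on $\varphi$. Fix the other random arcs, and regard the weights $w_1,\dots,w_m$ of $\varphi$ as variables.

For $\theta\in(0,\infty)^m$, replace each reversed arc $(v_l,u_l)$ of the auxiliary graph by an arc $(s,u_l)$ of length $\theta_l$. All lengths are now nonnegative. The distances from $s$ have the form

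$$\pi^\theta(a)=\min_{0\le l\le m}\bigl(\theta_l+c_l(a)\bigr),\qquad\theta_0=0,$$

where $c_0(a)$ and $c_l(a)$ are the distances to $a$ from $s$ and from $u_l$ without the new arcs. For almost every $\theta$, a finite minimum is attained at a unique index $o(a)$. Call $\theta$ *proper* if

$$\pi^\theta(v_l)>\theta_l\qquad(l=1,\dots,m)\tag{4.1}$$

and the map $l\mapsto o(v_l)$ has no cycle on $\{1,\dots,m\}$.

**Lemma 2.** Up to null sets, the formula $w_l=\pi^\theta(v_l)-\theta_l$ defines a volume-preserving bijection from the proper vectors $\theta$ onto the positive vectors $w$ for which the auxiliary graph has no negative cycle. Under this bijection $\pi=\pi^\theta$.

Proof: Let $\theta$ be proper. Since $\pi^\theta(u_l)\le\theta_l=\pi^\theta(v_l)-w_l$, the function $\pi^\theta$ is a feasible potential for the auxiliary graph. So there is no negative cycle, and $\pi\ge\pi^\theta$.

Following the map $l\mapsto o(v_l)$ back to $0$ produces a walk from $s$ to $a$ of length $\pi^\theta(a)$. Thus $\pi=\pi^\theta$. In particular $w$ determines $\theta$, by $\theta_l=\pi(v_l)-w_l$.

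On a region where all the indices $o(v_l)$ are fixed, $w_l=\theta_{o(v_l)}-\theta_l+\text{const}$. As there is no cycle, this map is triangular in a suitable order and has determinant $\pm1$.

Conversely, suppose that $w$ gives no negative cycle and that all weights are linearly independent. Put $\theta_l=\pi(v_l)-w_l$. This number is at least $\pi(u_l)\ge0$, and it is nonzero by independence. Since $\pi$ is a feasible potential for the modified graph, $\pi\le\pi^\theta$. Cutting a shortest path at its last reversed arc gives the opposite inequality. So (4.1) holds.

By independence, no closed walk of length zero contains a random arc. Hence all shortest walks from $s$ to a given vertex use the same random arcs in the same order. The first fact excludes a cycle of $l\mapsto o(v_l)$, and the second shows that the indices $o(a)$ are unique. Q.E.D.

A *history* consists of a sequence $\varphi$ as above and a finite sequence of events acting on a set $X$, which is initially $\mathrm{cl}(\emptyset)$. There are two kinds of events.

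- The *release* of $l$ replaces $X$ by $\mathrm{cl}(X\cup\{u_l\})$. This set must not contain $v_l$.
- An *arrival* at $b\in V-X$ replaces $X$ by $\mathrm{cl}(X\cup\{b\})$.

The indices $1,\dots,m$ are released once each, in this order. The history ends when $X=\overline V$.

If $v_l\in X$ at some moment, then $l$ has been released, and so $u_l\in X$. Thus no arc of $\varphi$ enters $X$. As long as $X\ne\overline V$, tightness gives $f(X)\le r$, and $(\mathrm H_{r+1})$ gives

$$\alpha(X)\,\beta(V-X)>0.\tag{4.2}$$

A history has blocks and a block walk, defined as in Section 3. Arrivals create the ring blocks, and those releases which enlarge $X$ create the corner blocks.

**Lemma 3.** Let each block other than $B_0$ choose independently one transition of the block walk. The probability that the choices contain no cycle is

$$\prod_{B_i\text{ a corner block}}\frac{\alpha(X_{i-1})}{\alpha(X_i)}.\tag{4.3}$$

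Proof: The walk moves from a corner block to a later block and from a ring block to an earlier one. The last block, if different from $B_0$, is a ring block. Since $\alpha(B_0)>0$, the walk is absorbed almost surely.

Eliminate the rows of $I-P$ in the order $q,q-1,\dots,1$. This gives $\det(I-P)=\prod_i(1-h_i)$, where $h_i$ is the probability that the walk from $B_i$ returns to $B_i$ before visiting an earlier block.

For a ring block, $h_i=0$. From a corner block $B_i$ the walk leaves $X_i$. It comes back to $X_i$ by a transition from some ring block $B_j$ with $j>i$. Whatever $j$ may be, the vertex chosen in this transition is distributed proportionally to $\alpha$ on $X_i$. Hence $h_i=\alpha(B_i)/\alpha(X_i)$, and (C) proves the lemma. Q.E.D.

We now turn to the rings. A *selection* consists of exit rings $(u_l,x_l)$ with $x_1>\dots>x_m$ and entrance rings $(v_l,y_l)$ with $y_1<\dots<y_m$, such that $\varphi=((u_l,v_l))$ is an $r$-flow. Let $Y(y)$ be the closure of the set consisting of

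- the $u_l$ with $y_l\le y$, and
- the vertices having an unselected entrance ring up to time $y$.

The selection is *valid* if, for every $l$, we have $v_l\notin Y(y_l)$ and no unselected exit ring occurs in $Y(y_l)$ before time $x_l$.

**Lemma 4.** For a valid selection, the points $(x_l,y_l)$ are exactly the outer corners of $\Lambda$, and $Y(y)=X(y)$ for all $y$. In particular, there is at most one valid selection.

Proof: Let $y_l\le y<y_{l+1}$, and let $R',C'$ count unselected rings. The selected rings counted by $\kappa_{x_{l+1},y}$ are the exit rings with $j>l$ and the entrance rings with $j\le l$. Therefore

$$\begin{aligned}\kappa_{x_{l+1},y}(X)={}&f(X)+\partial\varphi(X)+|\{j\le l\mid u_j\notin X\}|+|\{j>l\mid v_j\in X\}|\\&+R'_{x_{l+1}}(X)+C'_y(V-X).\end{aligned}\tag{4.4}$$

This is at least $r$, so $\Lambda$ is contained in the union of the rectangles $[0,x_j)\times[0,y_j)$.

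If $l<m$, validity shows that $X=Y(y_{l+1})$ is tight and makes the last four terms vanish. This set contains $u_{l+1}$. Hence $\kappa_{x,y}(X)<r$ for $x<x_{l+1}$, and $\Lambda$ is the whole union.

By (4.4), every set of value $r$ is tight and contains $Y(y)$. If $Y(y)\ne\overline V$, then $Y(y)$ itself has value $r$. For $l<m$ this follows from $Y(y)\subseteq Y(y_{l+1})$, and for $l=m$ it is immediate. Thus $Y(y)=X(y)$. Q.E.D.

**Theorem 1.** Assume $(\mathrm H_{r+1})$. Almost surely $X(y)$ increases to $\overline V$ in finite time and the integrals (3.2) are finite. Construct the following objects from the rings.

(i) The arcs $(u_l,v_l)$ with weights $w_l$, for $l=1,\dots,m$.

(ii) The function $p$ on $\overline V$.

(iii) The deletions and insertions which survive when the block walk is run from $B_q$ to $B_0$ and its loops are erased. An inserted arc $(a,b)$ receives the weight $p(b)-p(a)$.

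These objects have the same joint law as the weighted arc set $F_r$, the distances $\pi$ in its auxiliary graph, and the changes which transform $F_r$ into $F_{r+1}$.

Proof: We attach a history with event times to each model and compare the densities.

*The random arcs.* List the arcs of $F_r$ in increasing order of $\theta_l=\pi(v_l)-w_l$. By (B) and Lemmas 1 and 2, we may compute expectations as follows. We sum over $\varphi$ with the factor $\prod_l\alpha(u_l)\beta(v_l)$, integrate over $0<\theta_1<\dots<\theta_m$, and take a fresh family of random arcs, restricted to the event that $\theta$ is proper.

Fix $\varphi$ and $\theta$, and let the set $X=\{a\in\overline V\mid\pi^\theta(a)\le z\}$ grow with $z$. It starts at $\mathrm{cl}(\emptyset)$, and $l$ is released at time $\theta_l$. By the lack of memory of the Poisson processes, a random arc from $a\in X$ reaches $b\in V-X$ at rate $\alpha(a)\beta(b)$. So arrivals at $b$ occur at rate $\alpha(X)\beta(b)$. Given all the events and their times, the tails of the arriving arcs are independent, and each is distributed proportionally to $\alpha$ on the set preceding its arrival.

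Condition (4.1) says that the events form a history, which is finite by (4.2). The tails of the arriving arcs are then independent choices of transitions of the block walk. Following these choices from a vertex $a$ leads first to the corner block of $o(a)$, or to $B_0$ if $o(a)=0$. Hence $\theta$ is proper exactly when the choices have no cycle.

Let the events occur at times $z_1<\dots<z_k$, and put $z_0=0$. Let $X^j$ be the set after the $j$th event, and let $b_j$ be the vertex of that event if it is an arrival. By Lemma 3, the density of the timed history is

$$\begin{aligned}&\prod_l\alpha(u_l)\beta(v_l)\prod_{j\text{ arrival}}\alpha(X^{j-1})\beta(b_j)\prod_{j\text{ release}}\frac{\alpha(X^{j-1})}{\alpha(X^j)}\\&\qquad\times\exp\Bigl(-\sum_j\alpha(X^{j-1})\beta(V-X^{j-1})(z_j-z_{j-1})\Bigr).\end{aligned}$$

Here a release which does not enlarge $X$ contributes the factor $1$.

Introduce new times by $\eta_0=0$ and

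$$\eta_j-\eta_{j-1}=\alpha(X^{j-1})(z_j-z_{j-1}).\tag{4.5}$$

The Jacobian cancels one factor $\alpha(X^{j-1})$ for each event. Write $X_{(l)}$ for the set just after the release of $l$. In the new times the density is

$$\prod_l\frac{\alpha(u_l)\beta(v_l)}{\alpha(X_{(l)})}\prod_{j\text{ arrival}}\beta(b_j)\ \exp\Bigl(-\sum_j\beta(V-X^{j-1})(\eta_j-\eta_{j-1})\Bigr).\tag{4.6}$$

Summed over all histories and integrated over the times, (4.6) has total mass one.

*The rings.* A valid selection also gives a timed history. The index $l$ is released at time $y_l$, and an unselected entrance ring outside the current set $Y(y)$ is an arrival. We compute the expected number of valid selections with a given timed history by (B).

The selected rings contribute $\prod_l\alpha(u_l)\beta(v_l)$. The unselected entrance rings contribute the second product and the exponential in (4.6). Since the sets $X_{(l)}$ increase, the condition on the unselected exit rings says that none occurs in $X_{(l)}$ during $(x_{l+1},x_l)$. It contributes

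$$\int_{x_1>\dots>x_m>0}\exp\Bigl(-\sum_l\alpha(X_{(l)})(x_l-x_{l+1})\Bigr)dx=\prod_l\frac1{\alpha(X_{(l)})}.$$

The result is again (4.6).

The expected number of valid selections is therefore one. By Lemma 4 there is almost surely exactly one, and it consists of the outer corners. Thus the timed histories of the two models have the same law. Inverting (4.5) turns $\pi(a)$ and $\pi(v_l)-\theta_l$ into the integrals (3.2). This proves the joint identity for (i) and (ii).

Given the timed history, the transitions chosen in the first model are independent choices conditioned to have no cycle. Every vertex of a block is reached by an exchange arc from the vertex at which that block was entered. So the chosen path from $B_q$ to $B_0$, read backwards, lists the random arcs of a shortest path from $s$ to $t$. Its unused arcs $(a,b)$ have weights $\pi(b)-\pi(a)$. Now (C) and Lemma 1 give (iii). Q.E.D.

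The next theorem covers maximum linkages as well.

**Theorem 2.** Assume only $(\mathrm H_r)$. Then $F_r$ has the law of the weighted arc set in Theorem 1(i). Moreover,

$$W_r\ \overset{d}{=}\ \int_0^\infty\frac{C_y(V-X(y))}{\alpha(X(y))}\,dy,\qquad \mathbf E\,W_r=\mathbf E\,\mathrm{area}(\Lambda),\tag{4.7}$$

where the integrand is zero when its numerator is zero.

Proof: Add two vertices $a,b$ with $\alpha(a)=\beta(b)=\varepsilon$ and $\beta(a)=\alpha(b)=0$. Put

$$f'(X)=f(X\cap V)+\mathbf 1[a\notin X]+\mathbf 1[b\in X].$$

This function is submodular and satisfies $(\mathrm H_{r+1})$. Let $\varepsilon\to0$. With probability tending to one, all new random arcs are heavier than $W_r$, so the optimal $r$-cover is unchanged.

With probability tending to one, the new vertices also have no rings before any prescribed finite time $M$ depending on the original rings. Take $M>x_1$ so large that every $v_l$ has an entrance ring in $(y_m,M)$. Then the staircase is unchanged. For $y\le M$, the set $X(y)$ merely gains $a$, unless it equals $\overline V$.

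The description in Lemma 4 shows that $\tau(v_l)\le M$, and that $u_l\in X(y)$ for $y\ge y_l$. Hence the new weights $\int_{y_l}^{\tau(v_l)}dy/(\alpha(X(y))+\varepsilon)$ converge to $w_l$. This proves the first assertion.

The same description, with $M$ arbitrarily large, shows that the entrance rings outside $X(y)$ up to time $y$ are exactly the selected rings with $y_l\le y<\tau(v_l)$. Summing the $w_l$ gives the first formula in (4.7).

For the mean, apply Theorem 1 at a level $j$ with $\min f\le j<r$. Then $W_{j+1}-W_j$ has the law of $\int dy/\alpha(X(y))$, taken over the $y$ with $X(y)\ne\overline V$. Fix such a $y$. The interval $\{x\mid\nu(x,y)=j\}$ begins when $\nu(\cdot,y)$ first reaches $j$. It ends at the next exit ring in $X(y)$, because $X(y)$ is a minimizer contained in every minimizer. By the strong Markov property, its conditional mean length is $1/\alpha(X(y))$. For the other values of $y$ the interval is empty. Thus

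$$\mathbf E(W_{j+1}-W_j)=\mathbf E\,\mathrm{area}\{\nu=j\}.$$

Summation over $j$ completes the proof. Q.E.D.

## 5. Algorithm for Sampling an Optimal Independent Linkage

Under $(\mathrm H_{r+1})$, Theorem 1 justifies the following procedure, which solves no weighted optimization problem.

0° Generate the exit and entrance rings.

1° Trace the boundary of $\{\nu<r\}$, and find its outer corners and the cuts $X(y)$.

2° Output the arcs $(u_l,v_l)$ with the weights (3.2). This is a sample of $F_r$.

3° Run the block walk from $B_q$, erase its loops, and make the surviving changes. The result is a sample of $F_{r+1}$, with the correct joint law.

Steps 0°–2° require only $(\mathrm H_r)$.

**Remark 1.** In the case (2.1), $\nu(x,y)$ is the maximum size of an independent linkage in $G$ after each exit ring has been turned into a new unconstrained exit, and each entrance ring into a new unconstrained entrance. If $A=\emptyset$, write $R_v=R_x(\{v\})$ and $C_v=C_y(\{v\})$. Then

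$$\nu(x,y)=\sum_v\min(R_v,C_v)+\rho_1(\{v\in V_1\mid R_v>C_v\})+\rho_2(\{v\in V_2\mid C_v>R_v\}).\tag{5.1}$$

This solves the arc-disjoint problem on the complete directed graph with Poisson arcs, for arbitrary matroids.

**Remark 2.** Suppose in addition that $\alpha$ is supported on $V_1$ and $\beta$ on $V_2$. This is the independent assignment problem. Only the lightest arc of each pair matters, so the weights are independent exponential variables of rates $\alpha(u)\beta(v)$.

By (5.1), the optimal solution has the following law. Scan $V_1$ in the order of first rings and choose independent elements $a_1,\dots,a_r$ greedily. Choose $b_1,\dots,b_r$ from $V_2$ in the same way. Then match $a_i$ with $b_{r+1-i}$.

**Remark 3.** For the $n\times n$ assignment problem with unit rates, (4.7) becomes

$$W_n\overset d=\int_0^\infty\frac{\text{number of columns rung exactly once by time }y}{\text{number of columns rung by time }y}\,dy.$$

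Its mean is $\int_0^\infty ye^{-y}(1-e^{-ny})/(1-e^{-y})\,dy=\sum_{i=1}^n i^{-2}$, which is Parisi's formula. For $n=3$ the representation agrees with the moment generating function in [14, (10)].

**Remark 4.** Vertex-disjoint linkages are included by splitting each vertex into two, joined by one arc of $A$. The first copy receives the rate $\beta$ and the second the rate $\alpha$. Again only one exponential weight per pair matters.

**Remark 5.** Step 3° cannot be replaced by reading the staircase of level $r+1$ from the same rings. In the $2\times2$ problem with unit rates, the corners at levels $1$ and $2$ never share an arc, whereas $F_1\subset F_2$ with probability $3/4$.

## 6. Length of the Last Augmenting Path

Consider an $n\times n$ matrix of independent exponential weights of mean one. Let $N_n$ be the number of entries of the optimal $(n-1)$-assignment which do not belong to the optimal $n$-assignment. The last augmenting path has $2N_n+1$ entries.

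Let $q_1>\dots>q_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and put $q_0=q_1$. On $J=\{0,\dots,n-1\}$ define

$$\Gamma(i,k)=\sum_{j=\max(i,k)}^{n-1}\frac{q_j-q_{j+1}}{j+1}.$$

Form the complete graph on $J\cup\{*\}$. Give the edge $\{i,k\}$ conductance $\Gamma(i,k)$, and the edge $\{i,*\}$ conductance $q_n$. Given $q$, choose a spanning tree with probability proportional to the product of its conductances.

**Lemma 5.** $N_n$ has the law of the number of interior vertices on the tree path from $0$ to $*$.

Proof: Apply Theorem 1 with $r=n-1$. Let $v_1,\dots,v_n$ be the columns in the order of their first rings, and write the times of these rings as $-\log q_1,\dots,-\log q_n$. Let $u_0$ be the row belonging to no corner.

Between the first rings of $v_j$ and $v_{j+1}$, the set $X(y)$ consists of $u_0,\dots,u_j$ and the columns which have rung at least twice. The last block, denoted by $*$, appears at the first ring of $v_n$.

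Given $q$, the second rings are independent. That of $v_i$ occurs between the first rings of $v_j$ and $v_{j+1}$ with probability $(q_j-q_{j+1})/q_i$ for $i\le j<n$. In that case the transition from $u_i$, through $v_i$, leads to a uniform member of $u_0,\dots,u_j$. With the remaining probability $q_n/q_i$ it leads to $*$. The transition from $*$ leads to a uniform row.

The probability (4.3) equals $1/n$ whatever the second rings are. We may therefore average over them before conditioning on the absence of cycles. The averaged transition probabilities are

$$i\to k:\ \frac{\Gamma(i,k)}{q_i},\qquad i\to *:\ \frac{q_n}{q_i},\qquad *\to k:\ \frac{q_n}{nq_n}.$$

The product of their denominators is the same for every tree directed to $0$. Finally, each interior vertex of the path corresponds to one deleted entry. Q.E.D.

Rayleigh limits are familiar for distances in uniform spanning trees [12]. We prove the one needed here directly.

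**Theorem 3.** For every $c\ge0$,

$$\lim_{n\to\infty}\mathbf P(N_n>c\sqrt n)=\exp(-2c^2/3).$$

Proof: We have $\max_i|q_i-(1-i/n)|\to0$ and $\sqrt n\,q_n\to0$ in probability. It suffices to treat deterministic sequences with these two properties. We shall obtain lower bounds for the probabilities of intervals, and these bounds will add up to one.

*A bound for each path.* Put $D=\mathrm{diag}(q_i)_{i\in J}$, $L=D-\Gamma$ and $d=\Gamma\mathbf 1$. Then $d_i=q_i-q_n$, and $L$ is the Laplacian with $*$ deleted.

The matrix $\Gamma$ is a nonnegative combination of the matrices $\mathbf 1_{\le j}\mathbf 1_{\le j}^{\mathsf T}$. By the Cauchy–Schwarz inequality, $\Gamma\succeq dd^{\mathsf T}/\sum_i d_i$. Also $0<\sum_i(d_i-d_i^2/q_i)\le nq_n$. The formula for the inverse of a rank-one perturbation gives

$$L^{-1}\succeq D^{-1}+\frac{D^{-1}dd^{\mathsf T}D^{-1}}{nq_n}.$$

Consider a path $(i_0=0,i_1,\dots,i_k,*)$, and let $S=\{i_0,\dots,i_k\}$. By the matrix-tree theorem and Jacobi's identity for complementary minors, its probability is

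$$q_n\prod_{j<k}\Gamma(i_j,i_{j+1})\cdot\det\bigl(L^{-1}[S]\bigr)\ \ge\ \prod_{j<k}\frac{\Gamma(i_j,i_{j+1})}{q_{i_j}}\cdot\frac1{nq_{i_k}}\sum_{i\in S}\frac{d_i^2}{q_i}.\tag{6.1}$$

*A Markov chain.* Let $\xi_0=0,\xi_1,\dots$ be the following chain on $J$. From $i$ it makes an ordinary step to $k$ with probability $\Gamma(i,k)/q_i$. With the remaining probability $q_n/q_i$ it makes a *lost* step to a uniform state. Its kernel is

$$K(i,k)=\frac{\Gamma(i,k)+q_n/n}{q_i}.$$

It is reversible for $\mu(i)=q_i/Q$, where $Q=\sum_{i\in J}q_i\sim n/2$. The definition of $\Gamma$ gives

$$\frac Qn\,\mu(k)\le K(i,k)\le\frac1{\max(i,k)+1}.\tag{6.2}$$

Let $\sigma$ be the index of the first step which is lost or ends at a state already visited. By (6.1),

$$\mathbf P(N_n=k)\ge\mathbf E\Bigl[\mathbf 1[\sigma>k]\,\frac1{nq_{\xi_k}}\sum_{j\le k}\frac{d_{\xi_j}^2}{q_{\xi_j}}\Bigr].\tag{6.3}$$

The law of $\xi_1$ is a mixture of uniform laws on initial segments of $J$. The segments shorter than $\sqrt\delta\,n$ have total weight $\sqrt\delta+o(1)$. Together with (6.2), this shows that $\delta n\le\xi_1\le(1-\delta)n$ with probability $1-O(\sqrt\delta)-o(1)$. On this range, $K(0,\cdot)$ is at most a constant depending on $\delta$ times $\mu$. So, in proving convergence in probability to a constant, we may assume that $\xi_1,\xi_2,\dots$ is stationary.

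By (6.2), $K$ can be realized by making each step, with probability $Q/n\to1/2$, a fresh draw from $\mu$. The other steps use a kernel which also preserves $\mu$. Correlations therefore decay exponentially, uniformly in $n$. Chebyshev's inequality gives, in probability, for fixed $c>0$ and $M\ge1$,

$$\frac1{\sqrt n}\sum_{j\le c\sqrt n}\frac{d_{\xi_j}^2}{q_{\xi_j}}\to\frac{2c}3,\qquad \frac1{\sqrt n}\sum_{j\le c\sqrt n}\min\Bigl(\frac1{q_{\xi_j}},M\Bigr)\to\Bigl(2-\frac1M\Bigr)c.\tag{6.4}$$

*Avoiding repetitions.* Given the past, the probability that step $j+1$ is lost or repeats a state is at most

$$e_j=\frac{q_n}{q_{\xi_j}}+\sum_{h\le j}K(\xi_j,\xi_h).$$

We claim that, in probability,

$$\sum_{j\le c\sqrt n}e_j\to\frac{2c^2}3.\tag{6.5}$$

The preceding description of $\xi_1$ shows that $e_0\to0$. For $j\ge1$, the terms $q_n/q_{\xi_j}$ have total mean $O(\sqrt n\,q_n)$, and the terms with $h=0$ have total mean $O(n^{-1/2})$.

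Consider the pairs $1\le h\le j$. There is no fresh draw between $h$ and $j$ with probability $(1-Q/n)^{j-h}$. On that event $\xi_j$ still has law $\mu$. By (6.2), these cases contribute $O(\log n/\sqrt n)$ to the mean of the sum. Otherwise $\xi_h$ and $\xi_j$ are independent with law $\mu$.

By (6.2) again, the pairs with both states below $\delta n$ contribute $O(\delta)+o(1)$ to the mean. For the remaining pairs, $nK\le1/\delta$. Their sum has variance $o(1)$, since four indices far apart give independent states up to an exponentially small error. Letting $\delta\to0$, we obtain the limit

$$\frac{c^2}2\lim_n n\sum_{i,k}\mu(i)\mu(k)K(i,k)=\frac{c^2}2\lim_n n\sum_k\mu(k)^2=\frac{c^2}2\cdot\frac43 .$$

This proves (6.5). As its limit is continuous in $c$, we also have $\max_{j\le c\sqrt n}e_j\to0$ in probability.

Fix $\delta\in(0,1)$, and consider $\mathbf 1[\sigma>j]\prod_{h<j}(1-e_h)^{-1}$. Stop this process at time $\lfloor c\sqrt n\rfloor$, or earlier at the first $j$ for which $e_j>\delta$ or $\sum_{h\le j}e_h>2c^2/3+\delta$. The stopped process is a submartingale starting at $1$. It is bounded by $\exp((2c^2/3+\delta)/(1-\delta))$, and early stopping has probability $o(1)$. Taking expectations and letting $\delta\to0$ gives

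$$\liminf_n\mathbf P(\sigma>c\sqrt n)\ge e^{-2c^2/3}.\tag{6.6}$$

*Conclusion.* Let $0<c<c'$. Sum (6.3) over $c\sqrt n<k\le c'\sqrt n$, use (6.4) and (6.6), and let $M\to\infty$. We obtain

$$\liminf_n\mathbf P(c\sqrt n<N_n\le c'\sqrt n)\ge e^{-2c'^2/3}\cdot\frac{2c}3\cdot2(c'-c).$$

By subdividing the interval, we may replace the right-hand side by $\int_c^{c'}\frac43\,xe^{-2x^2/3}\,dx$. This density has total mass one on $(0,\infty)$. Hence $N_n/\sqrt n$ converges in law to the distribution with this density. Q.E.D.

## References

[1] M. W. Buck, C. S. Chan and D. P. Robbins, On the expected value of the minimum assignment, *Random Structures & Algorithms*, 21 (2002), 33–58.

[2] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Annals of Discrete Mathematics*, 1 (1977), 185–204.

[3] A. Frank, Finding feasible vectors of Edmonds–Giles polyhedra, *Journal of Combinatorial Theory, Series B*, 36 (1984), 221–239.

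[4] S. Fujishige, An algorithm for finding an optimal independent linkage, *Journal of the Operations Research Society of Japan*, 20 (1977), 59–75.

[5] S. Gerke, B. F. Mezei and G. B. Sorkin, Successive shortest paths in complete graphs with random edge weights, arXiv:1911.01151 (2019).

[6] M. Hessler and J. Wästlund, Edge cover and polymatroid flow problems, *Electronic Journal of Probability*, 15 (2010), 2200–2219.

[7] M. Iri and N. Tomizawa, An algorithm for finding an optimal "independent" assignment, *Journal of the Operations Research Society of Japan*, 19 (1976), 32–57.

[8] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, Cambridge, 2017).

[9] S. Linusson and J. Wästlund, A proof of Parisi's conjecture on the random assignment problem, *Probability Theory and Related Fields*, 128 (2004), 419–440.

[10] G. Mordant, A central limit theorem for the random assignment problem, arXiv:2608.05123 (2026).

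[11] C. Nair, B. Prabhakar and M. Sharma, Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures, *Random Structures & Algorithms*, 27 (2005), 413–444.

[12] Y. Peres and D. Revelle, Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs, arXiv:math/0410430 (2004).

[13] J. Wästlund, The mean field traveling salesman and related problems, *Acta Mathematica*, 204 (2010), 91–150.

[14] J. Wästlund, Moment generating functions in combinatorial optimization: Bipartite matching, arXiv:2602.07563 (2026).

[15] D. B. Wilson, Generating random spanning trees more quickly than the cover time, *Proceedings of the 28th ACM Symposium on Theory of Computing* (1996), 296–303.

[16] Exact asymmetric TSP in polynomial expected time, arXiv:2612.33861 (2026).
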